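\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Connected $k$-Median and $k$-Means with Outliers:\\
An $O(\log^2 n)$-Approximation for Overlapping Clusters\\
without Extra Centers or Extra Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In connected clustering, a set of $n$ vertices carries both a metric and an unrelated graph $G$, and every cluster must be connected in $G$. We consider the model in which clusters may overlap and a vertex pays once for each cluster that contains it. We also allow up to $z$ vertices to be left out as outliers.

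We give a randomized polynomial-time $O(\log^2 n)$-approximation for the $k$-median and $k$-means objectives that opens at most $k$ centers and leaves out at most $z$ vertices. For sums of $p$-th powers of distances, with $p\ge1$ an integer, the ratio is $2^{O(p)}\log^2 n$. When $G$ is planar, it is $2^{O(p)}\log n$.

For $k$-median without outliers, earlier work achieved ratio $O(k^2\log n)$ with $k$ centers, or ratio $O(\log^2 n)$ with $O(k\log n)$ centers. The case $z=0$ of our theorem answers the question of Chatterjee, Rezvan and Vakilian of whether a polylogarithmic ratio is possible with $k$ centers.
\end{abstract}

\tableofcontents

\section{Introduction}

Many data sets relate their points in two independent ways. A metric $d$ says which points are similar, and a graph $G$ says which points are adjacent, for instance in a social network or on a map. The \emph{connected $k$-median} problem asks for $k$ clusters, each connected in $G$, that minimize the total distance from the points to their centers.

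Eube et al.~\cite{ELRRS} proved that with disjoint clusters the problem is hard to approximate within $n^{1-\varepsilon}$, already for $k=2$. They therefore let clusters overlap and charged a vertex once per cluster. All results of this paper concern that overlapping model. For it, they proved $\Omega(\log n)$ hardness and gave an $O(k^2\log n)$-approximation. Chatterjee, Rezvan and Vakilian~\cite{CRV} introduced a configuration LP. They obtained ratio $O(\log^2 n)$ when the centers are given, and the same ratio with $O(k\log n)$ centers when they are not. Their first open question is whether a polylogarithmic ratio can be achieved with only $k$ centers.

We answer this question for a more general problem, in which up to $z$ vertices may be discarded as \emph{outliers}. Connectivity makes outliers especially relevant. A single vertex that can be reached only through dissimilar vertices forces a whole path into its cluster, and this can dominate the objective.

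Outliers are difficult even without a connectivity graph, because a solution must meet two hard constraints at once. For ordinary $k$-median with outliers the natural LP has an unbounded gap, and the first algorithm discarded extra points~\cite{CKMN}. Respecting both constraints required substantially new methods~\cite{Chen,KLS}. Those methods reassign individual points to nearby centers, which a connectivity constraint does not permit.

\subparagraph{Our contributions.}
We reduce the problem with $k$ clusters to a problem with one cluster, the node-weighted quota Steiner tree problem. For a fixed exponent $p$, the reduction loses a factor $O(\log n)$ and violates no constraint.

\begin{itemize}
\item \textbf{General graphs.} We obtain a randomized $O(\log^2 n)$-approximation for connected $k$-median and connected $k$-means with outliers, using at most $k$ centers and at most $z$ outliers. We know of no earlier approximation guarantee for either problem with outliers.
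\item \textbf{Other exponents and planar graphs.} For $p$-th powers of distances the ratio is $2^{O(p)}\log^2 n$. Measured in the $\ell_p$-norm this is $O(\log^{2/p} n)$, which is a constant once $p\ge\log\log n$. For planar $G$, the ratio for $p$-th powers improves to $2^{O(p)}\log n$.
\item \textbf{The configuration LP.} The LP of~\cite{CRV} has integrality gap at least $k/2$, even without outliers (Remark~\ref{rem:gap}). We show that once each configuration is limited to the total budget, it can be rounded with logarithmic loss and only two extra centers, even with outliers.
\end{itemize}

\subsection{Technical Overview}

Write $\OPT_j$ for the optimum with $j$ centers. If $\OPT_{k-2}$ is within a constant factor of $\OPT_k$, then an algorithm that opens two extra centers suffices. Otherwise, the instance with $k$ or with $k-1$ centers is \emph{stable}: giving up one center increases the optimum by a large factor. We design one algorithm for each case.

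\subparagraph{Two extra centers.}
As in~\cite{CRV}, we sample configurations at $O(\log n)$ times their LP values. We do not open them. They form a \emph{skeleton}, and paths through the skeleton define a new metric. An ordinary clustering in this metric can be turned into a connected one by attaching configurations along shortest paths.

The difficulty is to show that the skeleton supports a fractional clustering with the right number of centers and the right coverage. Uniform weights on the samples can lose a $1/\mathrm{polylog}(n)$ fraction of the coverage, whereas we can afford to lose less than one vertex in total. We therefore choose representative vertices and adjust the weights so that each representative keeps its LP coverage exactly. Other well-covered vertices imitate a representative, and sparsely covered vertices are handled in expectation. A Lagrangian ordering ensures that imitation does no harm in aggregate. Iterative rounding then opens $k+2$ centers.

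\subparagraph{Stable instances.}
Around each vertex we compute a \emph{core}: a cheaply connectable set that is so large, relative to its radius, that an optimal solution cannot afford to serve much of it from far away. Suppose that a core lies near an optimal cluster and that a constant fraction of it is unused. Then it has enough spare vertices to replace every vertex that the optimum serves from far away. We guess the smallest scale at which this happens.

Below that scale, every core near an optimal cluster has an optimal center next to it. This property spreads from core to core. The cores therefore fall into \emph{zones}, each of which the optimum uses completely or not at all, and stability determines how many centers a used zone receives. We solve each zone greedily, handle the remaining clusters by a packing argument, and combine the results by dynamic programming.

\subsection{Related Work}

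\subparagraph*{Connected clustering.}
Ge et al.~\cite{Ge} introduced connectivity constraints for $k$-center. For its disjoint version, Drexler et al.~\cite{Drexler} gave an $O(\log^2k)$-approximation, and Eube and R\"oglin~\cite{ER} ruled out a constant factor unless $\mathrm P=\mathrm{NP}$. Gupta et al.~\cite{GPS} studied connected $k$-median and $k$-means for $k=2$ on star-like graphs. The closest works to ours are~\cite{ELRRS} and~\cite{CRV}. From the latter we take the configuration LP, its solution through a node-weighted Steiner oracle, and logarithmic oversampling. Such oracles come from~\cite{MR,KSS,BHL,BLM}.

\subparagraph*{Clustering with outliers.}
Charikar et al.~\cite{CKMN} introduced the outlier model. Chen~\cite{Chen} gave the first constant factor for $k$-median without violations. Krishnaswamy, Li and Sandeep~\cite{KLS} gave constant factors for $k$-median and $k$-means by iterative rounding. Our Lemma~\ref{lem:iterative} is a simplified form of their procedure. They remove their extra center by a preprocessing step that exchanges nearby points. Our use of spare vertices is related to that step, but must also pay for connecting them.

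\subparagraph*{Other techniques that we use.}
The notion of stability comes from~\cite{ORSS,ABS}. Cohen-Addad et al.~\cite{CGLSS} combine an algorithm that opens extra centers with an algorithm for stable instances in ordinary $k$-median, and we borrow this case distinction. Our representatives refine the filtering of~\cite{CGTS}, and our core radii are analogues of the radii of Mettu and Plaxton~\cite{MP}. Lagrangian interpolation follows~\cite{JV}, approximate separation follows~\cite{CV}, and the packing argument in Lemma~\ref{lem:free} resembles the greedy $k$-center algorithm of~\cite{CKMN}.

\section{Preliminaries and Problem Statement}

\subparagraph*{Problem Statement.}
The input is a set $V$ of $n$ vertices, a rational metric $d$ on $V$, an undirected graph $G$ on $V$, and integers $k\ge1$, $p\ge1$ and $0\le z<n$. Put $m=n-z$. A vertex set is \emph{connected} if it induces a connected subgraph of $G$. A \emph{configuration}, or \emph{cluster}, is a connected set $T$ together with a center $c_T\in T$. Its cost is
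\[
\cost(T)=\sum_{v\in T}d(v,c_T)^p .
\]
A \emph{clustering} is a collection of possibly overlapping clusters, and its cost is the sum of their costs. It \emph{covers} the vertices in their union. It covers $v$ \emph{within $r$} if one of its clusters $T$ satisfies $v\in T$ and $d(v,c_T)\le r$. Two clusters with the same center can be united at no extra cost.

Let $\OPT_j$ be the least cost of a clustering that has at most $j$ clusters and covers at least $m$ vertices. If there is none, as for $j=0$, then $\OPT_j=\infty$. The goal is to approximate $\OPT_k$. The cases $p=1$ and $p=2$ are \emph{connected $k$-median} and \emph{connected $k$-means with outliers}.

\begin{remark}[Conventions]\label{rem:conv}
An instance is feasible exactly when the $k$ largest components of $G$ contain at least $m$ vertices, and it has optimum $0$ exactly when $m\le k$. So we assume $0<\OPT_k<\infty$. We also assume that $n$ exceeds a large constant, since otherwise enumeration suffices. We write $A\lesssim A'$ for $A\le 2^{O(p)}A'$. Polynomial time means polynomial in the input length and in $p$.
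\end{remark}

\begin{definition}
A \emph{$\rho$-approximate quota oracle} for $G$ receives a root $c$, vertex costs $w\ge0$, vertex prizes $\alpha\ge0$ and a quota $Q$. It returns a connected set $T\ni c$ with $\alpha(T)\ge Q$ whose cost $w(T)$ is at most $\rho$ times the minimum, or it reports that no such set exists.
\end{definition}

\begin{lemma}\label{lem:oracle}
There is a polynomial-time quota oracle with $\rho=O(\log n)$ for every graph, and one with $\rho=O(1)$ for planar graphs.
\end{lemma}

This is a known type of consequence of prize-collecting algorithms; see Appendix~\ref{app:oracle}. We also use the oracle in \emph{budget form}. Given $b\ge0$ and $w(c)=0$, it finds a connected $T\ni c$ with $w(T)\le\rho b$ whose prize is at least that of every connected set containing $c$ of cost at most $b$. To obtain this form, scale the prizes to integers. Then use binary search to find $Q$ such that the answer for $Q$ costs at most $\rho b$, while the answer for $Q+1$ costs more or does not exist.

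The following interpolation lemma is used twice. Suppose that each item $i$ of a finite set has two numbers $q_i,\gamma_i$. An order of the items is \emph{$\lambda$-sorted} if $q_i-\lambda\gamma_i$ is nonincreasing along it.

\begin{lemma}\label{lem:sweep}
One can compute in polynomial time a list of orders with the following property. Suppose that each listed order $\sigma$ is given a pair $(\Delta q,\Delta\gamma)$ such that $\Delta q\ge\lambda\,\Delta\gamma$ for all $\lambda\ge0$ for which $\sigma$ is $\lambda$-sorted. Then some convex combination of at most two of these pairs has $\Delta q\ge0$ and $\Delta\gamma\le0$.
\end{lemma}

\begin{proof}
The crossing points of the lines $q_i-\lambda\gamma_i$ divide $[0,\infty)$ into polynomially many closed intervals. For each interval, list an order that is sorted throughout it. The first pair has $\Delta q\ge0$, and the last has $\Delta\gamma\le0$. If the first also has $\Delta\gamma\le0$, we are done. Otherwise, two consecutive pairs have a convex combination with $\Delta\gamma=0$. Their orders are sorted for a common $\lambda$, so this combination has $\Delta q\ge0$.
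\end{proof}

\subparagraph*{Our Results.}
The main theorem is the following.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Given a $\rho$-approximate quota oracle for $G$, a randomized polynomial-time algorithm finds, with high probability, at most $k$ possibly overlapping connected clusters that cover at least $n-z$ vertices and cost at most $2^{O(p)}\rho\log n\cdot\OPT_k$. In particular, the ratio is $2^{O(p)}\log^2n$ for arbitrary $G$ and $2^{O(p)}\log n$ for planar $G$.
\end{restatable}

It follows from two theorems, each of which assumes the same oracle.

\begin{restatable}{theorem}{thmextra}\label{thm:extra}
Given $B\ge\OPT_k$, a randomized polynomial-time algorithm finds, with high probability, at most $k+2$ clusters that cover at least $m$ vertices and have cost $\lesssim\rho B\log n$.
\end{restatable}

\begin{restatable}{theorem}{thmstable}\label{thm:stable}
There is a number $\Lambda=2^{O(p)}$ with the following property. Given $B>0$ with $\OPT_k\le B$ and $\OPT_{k-1}>\Lambda B$, a deterministic polynomial-time algorithm finds at most $k$ clusters that cover at least $m$ vertices and have cost $\lesssim\rho B\log n$.
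\end{restatable}

\section{Version with Two Extra Centers}

This section is devoted to the following theorem.

\thmextra*

\subsection{Configuration LP}

Given $X>0$, the system $\mathrm{LP}(X)$ has a variable $y_T\ge0$ for each configuration \emph{of cost at most $X$}, and a variable $x_v\in[0,1]$ for each vertex. Its constraints are
\[
x_v\le\sum_{T\ni v}y_T\quad(v\in V),\qquad
\sum_vx_v\ge m,\qquad
\sum_Ty_T\le k,\qquad
\sum_T\cost(T)\,y_T\le X .
\]

\begin{remark}\label{rem:gap}
Without the limit on individual configurations, the LP has gap at least $k/2$, already for $p=1$ and $z=0$. Let $G$ be a star with $k$ leaves. The leaves are at distance $1/k$ from each other and at distance $1$ from the hub. Any $k$ clusters that cover all vertices include one with the hub and a leaf, so $\OPT_k\ge1$. The LP can put weight $1-1/k$ on every singleton and weight $1/k$ on the whole star, centered at a leaf. This has total weight $k$ and cost less than $2/k$.
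\end{remark}

\subsection{Computing a Solution of the Configuration LP}

The loss of the oracle must affect only the cost, and neither $k$ nor $m$.

\begin{lemma}\label{lem:lp}
If $B\ge\OPT_k$, a feasible solution of $\mathrm{LP}(2\rho B)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Put $X=2\rho B$. By Farkas' lemma, the LP restricted to a family $\mathcal T$ of configurations is infeasible if and only if there are $\alpha_v,f,\lambda,\mu\ge0$ with
\begin{align}
\mu m-\sum_v(\mu-\alpha_v)_+-fk-\lambda X&\ge1,\label{eq:d0}\\
\alpha(T)&\le f+\lambda\,\cost(T)\qquad(T\in\mathcal T).\label{eq:dT}
\end{align}
Given a point satisfying \eqref{eq:d0}, we find a configuration of cost at most $X$ that violates \eqref{eq:dT}. The clusters $T_i$ of an optimal solution cover $m$ vertices, so
\[
\sum_i\alpha(T_i)\ \ge\ \mu m-\sum_v(\mu-\alpha_v)_+\ >\ fk+\lambda X\ \ge\ \sum_i\bigl(f+2\rho\lambda\,\cost(T_i)\bigr).
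\]
Hence $\alpha(T_i)>f+2\rho\lambda\,\cost(T_i)$ for some $i$.

Call the oracle in budget form for every root $c$, with costs $d(\cdot,c)^p$ and prizes $\alpha$. Use the budget $0$ and all budgets $B,B/2,B/4,\dots$ that are at least $\min_{u\ne v}d(u,v)^p$. One call has root $c_{T_i}$ and a budget in $[\cost(T_i),2\cost(T_i)]$. Its answer $T$ has $\alpha(T)\ge\alpha(T_i)$ and $\cost(T)\le2\rho\,\cost(T_i)\le X$, so it violates \eqref{eq:dT}.

The ellipsoid method therefore proves the system infeasible using polynomially many configurations. The LP restricted to these configurations is feasible, and we solve it directly.
\end{proof}

\subsection{Sampling a Skeleton}

Fix a feasible solution $(x,y)$ of $\mathrm{LP}(X)$. Let $L=\lceil C_0\ln n\rceil$ for a large absolute constant $C_0$. The \emph{load} of a vertex $u$ is $\ell_u=\sum_{T\ni u}y_T$. Call $u$ \emph{crowded} if $\ell_u\ge8$, and in that case define $s_u$ by
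\[
s_u^p=\frac2{\ell_u}\sum_{T\ni u}y_T\,d(u,c_T)^p .
\]
By Markov's inequality, the configurations $T\ni u$ with $d(u,c_T)\le s_u$ have $y$-weight at least $4$. Also,
\begin{equation}\label{eq:crowded}
\sum_{u\text{ crowded}}\ell_us_u^p\le2X .
\end{equation}

A \emph{skeleton} is a multiset $\cF$ of configurations. It defines a bipartite graph on $V$ and $\cF$, in which $P\in\cF$ is joined to each $v\in P$ by an edge of length $d(v,c_P)$. Let $D$ be the shortest-path distance in this graph. The triangle inequality gives $d(c_P,c_{P'})\le D(P,P')$.

A \emph{plan} consists of a skeleton, weights $\hat y_P\ge0$ on its members, and an assignment $0\le\phi_{vP}\le\hat y_P$ with $\sum_P\phi_{vP}\le1$ for each $v$. Its \emph{size} is $\sum\hat y_P$, its \emph{coverage} is $\sum\phi_{vP}$, and its \emph{value} is $\sum\phi_{vP}D(v,P)^p$. A plan is \emph{good} if:
\begin{itemize}
\item[(G1)] the members of $\cF$ have total cost $O(LX)$;
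\item[(G2)] every vertex $u$ lies in $O(L(1+\ell_u))$ members of $\cF$;
\item[(G3)] every crowded $u$ has $\hat y$-weight at least $1$ within $D$-distance $s_u$.
\end{itemize}

\begin{lemma}\label{lem:plan}
A randomized polynomial-time algorithm finds, with probability at least $2/3$, a good plan of size at most $k+\frac12$, coverage at least $m-\frac12$, and value $\lesssim X$.
\end{lemma}

\begin{proof}
Pass to a basic solution $y$ for the given $x$. Then split configurations into copies so that every $y_T\le1/L$, and so that every $v$ has a set $F_v$ of configurations containing $v$ with $y(F_v)=x_v$. There are now $O(nL)$ configurations. Put
\[
\gamma_v=\sum_{T\in F_v}y_T\,d(v,c_T)^p,\qquad r_v=(100\gamma_v)^{1/p}.
\]
Then $\sum_v\gamma_v\le X$. Call $T\in F_v$ \emph{near} $v$ if $d(v,c_T)\le r_v$. The members of $F_v$ that are not near $v$ have weight at most $0.01$. Call $v$ \emph{dense} if $x_v\ge\frac12$, and \emph{sparse} otherwise.

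Apply Lemma~\ref{lem:sweep} to the dense vertices, with the numbers $(x_v,\gamma_v)$. We carry out Steps 1--3 for each listed order.

\subparagraph*{Step 1: Representatives.}
Scan the dense vertices in order. When $v$ is scanned, a configuration $T\in F_v$ near $v$ is \emph{blocked} by an earlier representative $j$ if
\[
T\in F_j\quad\text{and}\quad d(j,c_T)\le\max\{r_j,r_v\}.
\]
If the blocked configurations have weight at least $0.01$, then $v$ becomes a \emph{follower}. Otherwise $v$ becomes a \emph{representative}, and it \emph{owns} the set $O_v$ of its near configurations that are not blocked.

A configuration owned by $j$ is blocked for every later vertex that it is near. So the sets $O_j$ are disjoint. They satisfy $y(F_j\setminus O_j)\le0.02$ and $y(O_j)\ge0.48$. The definition of blocking also gives, for representatives $j$ and $i$,
\begin{equation}\label{eq:later}
T\in F_j\cap O_i\ \text{ and $i$ later than $j$}\quad\Longrightarrow\quad r_i<d(j,c_T).
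\end{equation}

Form $\cF_0$ by including each $T$ independently with probability $Ly_T$. With high probability, $\cF_0$ contains a blocked configuration of every follower and satisfies (G1) and (G2). For (G1) we use the Chernoff bound and the fact that each configuration costs at most $X$. Resample until these properties hold, and then fix $\cF_0$. For each follower $v$, choose a blocked configuration in $\cF_0$, and let $j(v)$ be a representative that blocks it. Every skeleton containing $\cF_0$ has
\begin{equation}\label{eq:follow}
D(v,j(v))\le2\max\{r_v,r_{j(v)}\}.
\end{equation}
Summing over the followers, put $\Delta q=\sum_v(x_{j(v)}-x_v)$ and $\Delta\gamma=\sum_v(\gamma_{j(v)}-\gamma_v)$. Since $j(v)$ precedes $v$, we have $\Delta q\ge\lambda\,\Delta\gamma$ whenever the order is $\lambda$-sorted.

\subparagraph*{Step 2: Weights.}
Form a fresh sample $\cF_1$, again including each $T$ with probability $Ly_T$. In addition, each representative $j$ makes $L$ independent \emph{draws} from $O_j$, with probabilities proportional to $y$. The skeleton is the disjoint union of $\cF_0$, $\cF_1$ and all draws.

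Each member of $\cF_1$ that has no owner gets weight $1/L$. Each draw of $j$ gets weight $o_j/L$, for a number $o_j$ defined next. We call these members \emph{weighted}; all others get weight $0$. Let $W_T$ be the total weight of the copies of $T$. Going through the representatives in order, set
\[
\eta_j=\sum_{\substack{T\in F_j\text{ unowned, or owned}\\ \text{by an earlier representative}}}W_T\ +\ \frac1L\,\bigl|\{T\in F_j\cap\cF_1:\ T\text{ has a later owner}\}\bigr|,
\qquad o_j=(x_j-\eta_j)_+ .
\]

Replacing every $o_i$ by its upper bound $x_i$ gives a variable $\overline W_T\ge W_T$ with $\E\overline W_T\le\frac{25}{24}y_T$. Thus $\eta_j$ is at most a sum of independent variables in $[0,1/L]$ with mean below $0.021$. For a sparse $v$, the same holds for $\sum_{T\in F_v}W_T$ with mean below $0.53$. By Chernoff bounds, the following event $\cE$ has probability at least $1-n^{-10}$:
\begin{itemize}
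\item $\eta_j\le0.04$, and hence $o_j\ge0.46$, for every representative $j$;
\item $\sum_{T\in F_v}W_T\le1$ for every sparse $v$;
\item every crowded $u$ lies in at least $3L$ weighted members $P$ with $d(u,c_P)\le s_u$;
\item (G1) and (G2) hold.
\end{itemize}
For the last two items, note that the expected number of weighted copies of $T$ lies between $Ly_T$ and $3Ly_T$. The first and third items imply (G3).

We next show that the weights are almost unbiased. Let $e_j=\E o_j-y(O_j)$. The variable $o_i$ depends only on $\cF_1$ and on the draws of earlier representatives. It is therefore independent of the draws of $i$, and
\[
\E W_T=y_T\Bigl(1+\frac{e_i}{y(O_i)}\Bigr)\quad(T\in O_i),\qquad \E W_T=y_T\quad(T\text{ unowned}).
\]
Since $o_j=x_j-\eta_j+(\eta_j-x_j)_+$, it follows that
\[
e_j=\E(\eta_j-x_j)_+-\sum_{i\text{ earlier than }j}e_i\,\frac{y(F_j\cap O_i)}{y(O_i)} .
\]
We always have $\eta_j=O(n)$, and $(\eta_j-x_j)_+$ vanishes on $\cE$. So the first term is $O(n^{-9})$. The coefficients in the sum add up to at most $0.02/0.48<\frac12$. By induction, $|e_j|=O(n^{-9})$ for all $j$. Hence
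\begin{equation}\label{eq:unbiased}
\E W_T=(1\pm O(n^{-9}))\,y_T\qquad\text{for all }T.
\end{equation}

\subparagraph*{Step 3: The assignment.}
Suppose that $\cE$ holds. We assign the vertices as follows.

A \emph{sparse} vertex $v$ takes the full weight of all copies of members of $F_v$. Its coverage is $\sum_{T\in F_v}W_T\le1$, and it contributes at most $\sum_{T\in F_v}\overline W_T\,d(v,c_T)^p$ to the value.

A \emph{representative} $j$ takes the full weight of all copies of those members of $F_j$ that have no later owner. In addition, for each $T\in F_j\cap\cF_1$ with a later owner $i$, it takes $1/L^2$ from each of the $L$ draws of $i$. In total it takes at most $\eta_j/L\le o_i/L$ from each such draw, which is allowed. By \eqref{eq:later}, each such draw $P$ satisfies
\[
D(j,P)\le d(j,c_T)+d(i,c_T)+d(i,c_P)\le3\,d(j,c_T).
\]
The coverage of $j$ is exactly $o_j+\eta_j=x_j$. Its contribution to the value is at most
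\[
\sum_{T\in F_j}\Bigl(\overline W_T+\frac{3^p}L\,\mathbf 1[T\in\cF_1]\Bigr)d(j,c_T)^p ,
\]
and this expression has expectation $\lesssim\gamma_j$.

A \emph{follower} $v$ copies the assignment of $j(v)$. Its coverage is $x_{j(v)}$. Recall that $j(v)$ was fixed before Step 2. By \eqref{eq:follow}, the expected contribution of $v$ is $\lesssim\gamma_v+\gamma_{j(v)}$.

Conditioning on $\cE$ at most doubles the expectation of a nonnegative variable. It changes the expectation of a variable with values in $[0,O(n)]$ by $O(n^{-9})$. So, by \eqref{eq:unbiased}, resampling until $\cE$ holds gives a random good plan with
\[
\E[\text{size}]\le k+o(1),\qquad
\E[\text{coverage}]\ge m+\Delta q-o(1),\qquad
\E[\text{value}]\le\kappa\,(2X+\Delta\gamma).
\]
Here $\kappa=2^{O(p)}$ is the same for all orders.

\subparagraph*{Step 4: Keeping three plans.}
By Lemma~\ref{lem:sweep}, a mixture of the distributions of two orders has expected size at most $k+o(1)$, expected coverage at least $m-o(1)$, and expected value at most $2\kappa X$. Generate $n^3$ independent good plans for each order. Size and coverage lie in $[0,O(n)]$. Apply Hoeffding's inequality to them and Markov's inequality to the value. With probability at least $3/4$, some convex combination of the generated plans has size at most $k+\frac12$, coverage at least $m-\frac12$, and value at most $20\kappa X$.

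Minimize the value over all convex combinations that obey these bounds on size and coverage. This LP has three constraints besides nonnegativity, so a basic optimum uses at most three plans. Take the disjoint union of their skeletons, and scale their weights and assignments by the coefficients of the combination. Distances can only decrease, and (G1)--(G3) are preserved. Finally, limiting each resampling loop to $n$ attempts changes the success probability by $o(1)$.
\end{proof}

\subsection{Rounding in the Skeleton}

A plan is a fractional solution of an ordinary clustering problem with outliers under the distance $D$. For $C\subseteq\cF$, let $\Phi(C)$ be the sum of the $m$ smallest numbers $D(v,C)^p$ with $v\in V$.

\begin{lemma}[after \cite{KLS}]\label{lem:iterative}
Given a plan as in Lemma~\ref{lem:plan}, one can find in polynomial time a set $C\subseteq\cF$ with $|C|\le k+2$ and $\Phi(C)\lesssim X$, such that $D(u,C)\le10s_u$ for every crowded $u$.
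\end{lemma}

The proof is in Appendix~\ref{app:iterative}. The guarantee for crowded vertices is what lets us pay for vertices that lie in many members of the skeleton.

\begin{lemma}\label{lem:assemble}
Given a good plan and a set $C$ as in Lemma~\ref{lem:iterative}, one can find in polynomial time at most $|C|$ clusters that cover $m$ vertices and have cost $\lesssim LX$.
\end{lemma}

\begin{proof}
Put $t_P=D(P,C)$, and take a shortest-path forest rooted at $C$ in the bipartite graph. Process the members with finite $t_P$ in nondecreasing order of $t_P$, with ancestors before descendants.

A member $P\in C$ starts a cluster with center $c_P$. Any other member $P$ has a parent $u\in P$ in the forest, and $u$ has an already processed parent $P'\ni u$. Then $P$ joins the cluster of $P'$. Add the vertices of $P$ one at a time, in the order of a search of $G[P]$ from $c_P$ or from $u$, respectively. The clusters stay connected, and the center of the cluster of $P$ is within distance $t_P$ of $c_P$.

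Stop as soon as the covered set $U$ has $m$ vertices. This happens because $\Phi(C)$ is finite. Let $t$ be the value $t_P$ of the last member processed. Every vertex with $D(v,C)<t$ lies in a completely processed member, and so it lies in $U$. Therefore
\[
\sum_{v\in U}\min\{t,D(v,C)\}^p\le\Phi(C).
\]
If $v$ is added as part of $P$, then $t_P\le\min\{t,D(v,C)\}+d(v,c_P)$. So adding it costs at most
\[
(d(v,c_P)+t_P)^p\ \lesssim\ d(v,c_P)^p+\min\{t,D(v,C)\}^p .
\]
Summing, and using (G1), (G2) and \eqref{eq:crowded}, the total cost is
\[
\lesssim\ LX+L\,\Phi(C)+L\sum_{u\text{ crowded}}\ell_us_u^p\ \lesssim\ LX .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extra}}

\begin{proof}
Lemmas~\ref{lem:plan}--\ref{lem:assemble} round any solution of $\mathrm{LP}(X)$ to at most $k+2$ clusters that cover $m$ vertices at cost $\lesssim X\log n$, with probability at least $2/3$. Apply them to the solution of Lemma~\ref{lem:lp}, where $X=2\rho B$. Repeat $O(\log n)$ times and keep the cheapest valid result.
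\end{proof}

\section{Stable Version}

We now treat instances in which no center can be spared.

\thmstable*

Throughout this section, $\cO$ is a fixed clustering with at most $k$ clusters, with distinct centers, that covers at least $m$ vertices and costs at most $B$. Its cluster with center $c$ is $T_c$. Put $K=5\cdot2^p$.

\subsection{Cores and Separation}

For $Z\subseteq V$, $a\in V$ and $r>0$, define the \emph{excess} $\ex_r(Z,a)=\sum_{v\in Z}(d(v,a)-r)_+^p$. The next lemma extends a clustering into $Z$ at a cost that does not depend on $|Z|$.

\begin{lemma}\label{lem:grow}
Let $\cS$ be a clustering and let $Z$ be connected. Suppose that $\cS$ covers within $r$ some $u\in Z$ with $d(u,a)\le2r$, and that it leaves at least $s$ vertices of $Z$ uncovered. Then the clusters of $\cS$ can be enlarged in polynomial time to cover $s$ more vertices, at an additional cost of at most
\[
5^p\bigl(\cost(\cS)+\ex_r(Z,a)+sr^p\bigr).
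\]
\end{lemma}

\begin{proof}
Call every vertex $u$ with the stated properties an \emph{anchor}, and label it with a cluster that covers it within $r$. The center of that cluster is within $3r$ of $a$. Search $G[Z]$ from all anchors at once. Each newly reached vertex inherits the label of its predecessor and is added to that cluster. Stop when $s$ new vertices are covered.

Adding $v$ costs at most $(d(v,a)+3r)^p$. If $d(v,a)>2r$, this is at most $5^p(d(v,a)-r)^p$. Otherwise it is at most $5^pr^p$. In that case, since $v$ is not an anchor, either $v$ is one of the $s$ new vertices or it already pays more than $r^p$ in $\cS$.
\end{proof}

Let $N_r(a)$ be the set of vertices $u$ such that $d(u,a)\le r$ and some $a$--$u$ path $P$ in $G$ has $\sum_{v\in P}d(v,a)^p\le B$. Every vertex of $T_c$ within distance $r$ of $c$ belongs to $N_r(c)$.

Let $h_r$ be the hop distance in the undirected graph that joins each $a$ to all of $N_r(a)$. It is nonincreasing in $r$. Concatenating the defining paths shows the following:
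\begin{equation}\label{eq:walk}
h_r(a,b)\le t\quad\Longrightarrow\quad d(a,b)\le tr,\ \text{ and some connected }Z\ni a,b\text{ has }\ex_{tr}(Z,a)\le tB .
\end{equation}
Such a set $Z$ can be found in polynomial time.

For a vertex $a$ and a power of two $r$ (with a possibly negative exponent), call the oracle in budget form with root $a$, costs $d(\cdot,a)^p$, budget $B$, and unit prizes on $N_r(a)$. Let $Z(a,r)$ be its answer. The \emph{radius} $r(a)$ is the least power of two $r$ with
\[
|Z(a,r)\cap N_r(a)|\cdot r^p\ge KB .
\]
Let $r_{\max}$ be the least power of two with $r_{\max}^p\ge KB$. Then $(KB/n)^{1/p}\le r(a)\le r_{\max}$, so only $O(\log n)$ powers of two matter. Put $Z(a)=Z(a,r(a))$. The \emph{core} $Y(a)$ is a fixed subset of $Z(a)\cap N_{r(a)}(a)$ with exactly $\lceil KB/r(a)^p\rceil$ vertices.

Let $c$ be a center of $\cO$ and put $r=r(c)/2$. By the guarantee of the oracle, $T_c$ has fewer than $KB/r^p$ vertices in $N_r(c)$. It has at most $B/r^p$ other vertices. Hence
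\begin{equation}\label{eq:size}
|T_c|\cdot r(c)^p\le2^p(K+1)B .
\end{equation}

Set $\Lambda=1+5^p\bigl(12+20^p(K+1)\bigr)$. Stability is used only in the following lemma.

\begin{lemma}\label{lem:sep}
Distinct centers $c,c'$ of $\cO$ satisfy $h_{r(c)}(c,c')>10$.
\end{lemma}

\begin{proof}
Suppose not. Remove $T_c$ from $\cO$, which uncovers some number $s\le|T_c|$ of vertices. Let $Z$ be the union of $T_c$ and the set given by \eqref{eq:walk} for $c$ and $c'$. With $r=10r(c)$ we have $\ex_r(Z,c)\le11B$. Apply Lemma~\ref{lem:grow} with $a=c$ and $u=c'$. By \eqref{eq:size}, we obtain at most $k-1$ clusters that cover at least $m$ vertices at cost at most $\Lambda B$. This contradicts $\OPT_{k-1}>\Lambda B$.
\end{proof}

\subsection{Choosing a Distance Threshold}

Call a vertex $a$ \emph{served} if $\cO$ covers at least $\frac45|Y(a)|$ vertices of $Y(a)$ within $r(a)$. Any center $c$ that covers a vertex of $Y(a)$ within $r(a)$ has $h_{r(a)}(a,c)\le2$.

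Consider the least power of two $r^*\le r_{\max}$ for which there are an unserved vertex $a^*$ and a center $c^*$ of $\cO$ with
\[
r(a^*)\le r^*\qquad\text{and}\qquad h_{r^*}(a^*,c^*)\le8 .
\]
If $r^*$ exists, put $R=r^*/2$. Let the \emph{reserve} $Y^*$ consist of the first $\lceil KB/(r^*)^p\rceil$ vertices of $Y(a^*)$, in a fixed order of $V$. If $r^*$ does not exist, put $R=r_{\max}$ and $Y^*=\emptyset$. There are polynomially many possibilities for $(r^*,a^*,c^*)$, and the algorithm tries them all.

The \emph{yield} of a center $c$ of $\cO$ is the set $(T_c\cap N_R(c))\setminus Y^*$.

\begin{lemma}\label{lem:reserve}
The union of the yields has at least $m-|Y^*|$ vertices.
\end{lemma}

\begin{proof}
The union consists of the vertices outside $Y^*$ that $\cO$ covers within $R$. If $r^*$ does not exist, then $R^p\ge B$, so every covered vertex is covered within $R$.

Suppose that $r^*$ exists. We claim that at least $|Y^*|/5$ vertices of $Y^*$ are not covered within $R$. If $r(a^*)=r^*$, then $Y^*=Y(a^*)$, and the claim holds because $a^*$ is unserved. Otherwise $r(a^*)\le R$. A vertex of $Y^*$ covered within $R$ would then give a center $c$ with $h_R(a^*,c)\le2$, contradicting the minimality of $r^*$. This proves the claim.

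Now $|Y^*|/5\ge B/R^p$ by the choice of $K$. At least $m-B/R^p$ vertices are covered within $R$, and at most $|Y^*|-B/R^p$ of them lie in $Y^*$.
\end{proof}

\subsection{Zones and Sites}

The following objects depend only on $R$ and the radii, so the algorithm can compute them.
\begin{itemize}
\item A vertex $a$ is \emph{heavy} if $r(a)\le R$.
\item Join two heavy vertices if their $h_R$-distance is at most $6$. The resulting components are the \emph{zones}. The \emph{territory} of a zone is the set of vertices within $h_R$-distance $3$ of it. Territories are pairwise disjoint.
\item A heavy vertex $a$ is \emph{minimal} if no $b$ has $r(b)<r(a)$ and $h_{r(a)}(a,b)\le2$. Two minimal vertices $a,a'$ \emph{clash} if $h_{\max\{r(a),r(a')\}}(a,a')\le4$. Fix a maximal set of pairwise non-clashing minimal vertices, and call its members \emph{sites}.
\item A vertex $c$ is \emph{free} if its $h_R$-distance from every heavy vertex exceeds $8$. In that case $r(c)>R$, and $N_R(c)$ meets no territory.
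\end{itemize}

For the analysis, call a heavy vertex \emph{active} if it is within $h_R$-distance $8$ of a center of $\cO$. By the choice of $R$, every active vertex is served. Thus
\begin{equation}\label{eq:active}
\text{every active $a$ has a center $c$ of $\cO$ with }h_{r(a)}(a,c)\le2 .
\end{equation}
It follows that a heavy vertex within $h_R$-distance $6$ of an active vertex is active too. So in each zone either all vertices are active or none is, and we may speak of \emph{active zones}.

\begin{lemma}\label{lem:sites}
There is a bijection $a\mapsto c(a)$ from the active sites to the centers of $\cO$ that are not free, such that
\[
h_{r(a)}(a,c(a))\le2,\qquad |T_{c(a)}\cap Y(a)|\ge\tfrac45|Y(a)|,\qquad |T_{c(a)}|\le2^{p+1}|Y(a)| .
\]
\end{lemma}

\begin{proof}
Let $a$ be active and minimal. Every center $c$ with $h_{r(a)}(a,c)\le2$ has $r(c)\ge r(a)$. By \eqref{eq:active} and Lemma~\ref{lem:sep}, there is exactly one such center. Call it $c(a)$; it is not free. Since $a$ is served, $T_{c(a)}$ contains at least four fifths of $Y(a)$. The size bound follows from \eqref{eq:size} and $r(c(a))\ge r(a)$.

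Let $a,a'$ be active and minimal, with $r(a)\ge r(a')$. If $c(a)=c(a')$, then they clash. Conversely, if they clash, then $h_{r(a)}(c(a),c(a'))\le8$, and Lemma~\ref{lem:sep} gives $c(a)=c(a')$. In particular, the map is injective on the active sites.

For surjectivity, let $c$ be a center that is not free. We first find an active vertex $a$ with
\begin{equation}\label{eq:descend}
r(a)\le r(c)\qquad\text{and}\qquad h_{r(a)}(a,c)\le2 .
\end{equation}
If $c$ is heavy, take $a=c$. Otherwise $r(c)>R$, and we take any heavy $a$ with $h_R(a,c)\le8$. It is active. The center given by \eqref{eq:active} is within $h_R$-distance $10$ of $c$, so it equals $c$ by Lemma~\ref{lem:sep}.

Among the active vertices satisfying \eqref{eq:descend}, choose $a$ with the least radius. Suppose that some $b$ has $r(b)<r(a)$ and $h_{r(a)}(a,b)\le2$. Then $b$ is active, so some center $c'$ has $h_{r(b)}(b,c')\le2$. Now $h_{r(c)}(c,c')\le6$, which gives $c'=c$. So $b$ satisfies \eqref{eq:descend}, contradicting the choice of $a$.

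Hence $a$ is minimal and $c=c(a)$. Either $a$ is a site, or it clashes with a site $a'$. In the second case $a'$ lies in the same zone as $a$, so it is active and $c(a')=c$.
\end{proof}

\subsection{Covering a Zone}

For an active zone $J$, consider the clusters $T_{c(a)}$ of its sites. Let $B_J$ be their total cost, and let $q_J$ be the size of the union of their yields. These yields lie in the territory of $J$. There can be many zones, so the cost of a zone must be compared with $B_J$ rather than with $B$.

\begin{lemma}\label{lem:zone}
Given a zone $J$ and an integer $q\ge0$, a polynomial-time procedure either fails or returns one cluster per site of $J$, such that:
\begin{itemize}
\item[(a)] the clusters cover at least $q$ vertices of the territory of $J$ outside $Y^*$;
\item[(b)] for every site $a\in J$, they cover some vertex of $Y(a)$ within $2R$.
\end{itemize}
If $J$ is active and $q=q_J$, the procedure succeeds and the cost is $\lesssim\rho B_J\log n$.
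\end{lemma}

\begin{proof}
For a site $a$ and $o\in V$, let $\mu_a(o)$ be the least radius of a closed ball around $o$ that contains more than half of $Y(a)$. Let $o_a$ minimize $\mu_a$. Then $\mu_a(o_a)\le\mu_a(a)\le R$. Define vertex costs $w_a(v)=d(v,o_a)^p$.

Suppose that $a$ is active, and put $c=c(a)$. Two majorities of $Y(a)$ intersect, so $d(c,o_a)\le2\mu_a(c)$. At least half of $Y(a)$ is at distance at least $\mu_a(c)$ from $c$, and $T_c$ contains four fifths of $Y(a)$. Hence $\cost(T_c)\ge\frac3{10}|Y(a)|\,\mu_a(c)^p$. The size bound of Lemma~\ref{lem:sites} now gives $|T_c|\,d(c,o_a)^p\lesssim\cost(T_c)$. Therefore, for an active zone,
\[
M:=\sum_{\text{sites }a\in J}w_a(T_{c(a)})\ \lesssim\ B_J .
\]

A \emph{patch} for $a$ is a connected set that contains more than half of $Y(a)$. Its price is its $w_a$-cost. First buy one patch for each site, by calling the oracle from every root and keeping the cheapest answer. For an active zone, the total price is at most $\rho M$.

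Call the vertices of the territory outside $Y^*$ \emph{targets}. While the bought patches fall short of $q$ targets by some $g>0$, do the following. For every site $a\in J$, root $c\in V$ and number $t\in\{1,\dots,g\}$, call the oracle twice with root $c$ and costs $w_a$. The first call asks for a majority of $Y(a)$, and the second asks for $t$ uncovered targets. The union of the two answers is a patch. Buy the patch that minimizes the ratio of price to $t$, and fail if there is none.

If $J$ is active and $q=q_J$, then the clusters $T_{c(a)}$ together contain at least $g$ uncovered targets. So some choice has ratio at most $2\rho M/g$. The usual harmonic sum bounds the total price by $O(\rho M\log n)$.

Any two patches for $a$ intersect, so their union $S_a$ is connected. Choose as its center a vertex of $S_a$ closest to $o_a$. Then $\cost(S_a)\le2^pw_a(S_a)$. Moreover, $S_a$ contains a vertex $u\in Y(a)$ with $d(u,o_a)\le\mu_a(o_a)\le R$. The center is within $2R$ of $u$, which proves (b).
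\end{proof}

\subsection{Choosing the Free Centers}

Let $k_0$ be the number of free centers of $\cO$, and let $q_0$ be the total size of their yields. By Lemma~\ref{lem:sep}, these centers have pairwise $h_R$-distance greater than $10$.

\begin{lemma}\label{lem:free}
Given $k_0\ge1$ and a free center $c_0$ of $\cO$, one can find in polynomial time $k_0$ clusters of total cost at most $2\rho B$, one of them centered at $c_0$, that cover at least $q_0$ vertices outside $Y^*$ and outside all territories.
\end{lemma}

\begin{proof}
For each free vertex $c$ and each $q\in\{0,\dots,n\}$, ask the oracle for a cluster centered at $c$ that contains at least $q$ vertices of $N_R(c)\setminus Y^*$. If the answer has cost $\gamma\le\rho B$, keep it as an \emph{item} with the numbers $(q,\gamma)$. Each free center of $\cO$, together with the size of its yield, gives a \emph{reference item}. The reference items have total $q$ equal to $q_0$ and total cost $\gamma_0\le\rho B$.

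For each order listed by Lemma~\ref{lem:sweep}, select $k_0$ items as follows. Begin with the first item centered at $c_0$. Then repeatedly take the first item whose center has $h_R$-distance greater than $5$ from all selected centers.

Each selected center excludes at most one reference item, and $c_0$ excludes only its own. So at the $i$-th step after the initial one, one of the first $i$ other reference items is still available. Thus the selected items can be matched to the reference items so that none comes later than its partner. For a $\lambda$-sorted order this gives
\[
\sum q-q_0\ \ge\ \lambda\Bigl(\sum\gamma-\gamma_0\Bigr),
\]
where the sums run over the selection. By Lemma~\ref{lem:sweep}, two selections have a convex combination with total $q$ at least $q_0$ and cost at most $\rho B$.

Pair an item of the first selection with an item of the second if their centers are within $h_R$-distance $2$. Centers in the same selection are more than $5$ apart, so this is a matching. Pair the remaining items arbitrarily. Every choice of one item per pair includes the center $c_0$ and has pairwise disjoint sets $N_R(c)$.

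Maximize the total $q$ over fractional choices of cost at most $\rho B$. A basic optimum has at most one fractional pair. In that pair, take the item with the larger $q$, which adds at most $\rho B$ to the cost. The algorithm does this for all pairs of selections and keeps the result with the largest total $q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
The algorithm tries all possibilities for $(r^*,a^*,c^*)$, $k_0$, $q_0$ and $c_0$, and returns the cheapest valid clustering that it finds. We analyze the correct guesses, with $c_0=c^*$ if $c^*$ exists and is free.

If $k_0\ge1$, take the clusters of Lemma~\ref{lem:free}. Run Lemma~\ref{lem:zone} for every zone and every $q\le n$. Then choose, for each zone, either nothing or one of the successful runs. Minimize the total cost subject to three conditions:
\begin{itemize}
\item the chosen zones contain at most $k-k_0$ sites;
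\item the chosen values $q$ add up to at least $m-|Y^*|-q_0$;
\item if $c^*$ exists and lies in the territory of a zone, then that zone is chosen.
\end{itemize}
A dynamic program over the numbers of sites and of covered vertices solves this exactly.

By Lemmas~\ref{lem:reserve} and~\ref{lem:sites}, choosing $q_J$ in every active zone $J$ is feasible. Since $\sum_JB_J\le B$, this choice has cost $\lesssim\rho B\log n$. Different zones and the free clusters count disjoint sets of vertices. So we obtain a clustering $\cS$ with at most $k$ clusters and cost $\lesssim\rho B\log n$ that covers at least $m-|Y^*|$ vertices outside $Y^*$.

Suppose that $\cS$ covers only $m-s$ vertices, with $s>0$. Then $r^*$ exists, and at least $s$ vertices of $Y^*$ are uncovered. Moreover, $\cS$ covers within $r^*=2R$ some vertex $u$ with $h_{r^*}(a^*,u)\le11$. Indeed, if $c^*$ is free, take $u=c^*$. Otherwise $c^*=c(a)$ for a site $a$ of a chosen zone. Lemma~\ref{lem:zone}(b) then gives a suitable $u\in Y(a)$, which is at most $8+2+1$ hops from $a^*$.

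Let $Z$ be the union of $Z(a^*)\supseteq Y^*$ and the set given by \eqref{eq:walk} for $a^*$ and $u$. With $r=11r^*$, we have $\ex_r(Z,a^*)\le(\rho+11)B$. Also,
\[
s\,(r^*)^p\le|Y^*|\,(r^*)^p\le KB+r_{\max}^p\lesssim B .
\]
Lemma~\ref{lem:grow} therefore covers the missing $s$ vertices with no new center, and the total cost remains $\lesssim\rho B\log n$.
\end{proof}

\section{General Version}

It remains to combine the two algorithms.

\thmmain*

\begin{proof}
We have $\min_{u\ne v}d(u,v)^p\le\OPT_k\le n^2\max_{u,v}d(u,v)^p$. So among polynomially many powers of two there is a value $B$ with $\OPT_k\le B\le2\,\OPT_k$. For this $B$, one of three cases holds.
\begin{enumerate}
\item $\OPT_{k-1}>\Lambda B$. Then Theorem~\ref{thm:stable} applies to $k$ and $B$.
\item $\OPT_{k-1}\le\Lambda B$ and $\OPT_{k-2}>\Lambda^2B$. Then $k\ge2$, and Theorem~\ref{thm:stable} applies to $k-1$ and $\Lambda B$.
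\item $\OPT_{k-2}\le\Lambda^2B$. Then $k\ge3$, and Theorem~\ref{thm:extra} applies to $k-2$ and $\Lambda^2B$.
\end{enumerate}
Each case gives at most $k$ clusters that cover at least $m$ vertices at cost $\lesssim\rho\log n\cdot\OPT_k$. Run all three procedures for every candidate $B$, discard the runs that fail or return an invalid clustering, and output the cheapest remaining result. The two specific ratios follow from Lemma~\ref{lem:oracle}.
\end{proof}

\section{Conclusion and Open Problems}

For a fixed exponent, overlapping connected clustering with $k$ centers and $z$ outliers is at most a logarithmic factor harder to approximate than the quota Steiner tree problem on the same graph. Neither extra centers nor extra outliers are needed for this.

We do not know whether the resulting ratio $O(\log^2n)$ is optimal for the problem with outliers. The lower bound inherited from~\cite{ELRRS} is $\Omega(\log n)$. One of our logarithms comes from the oracle, and the other comes from combining its answers. It would also be interesting to give several groups of vertices their own coverage requirements. Our interpolation argument protects only one such requirement.

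\begin{thebibliography}{99}\small

\bibitem{ABS} P.~Awasthi, A.~Blum, O.~Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. FOCS 2010.

\bibitem{BHL} M.~Bateni, M.~Hajiaghayi, V.~Liaghat. Improved approximation algorithms for (budgeted) node-weighted Steiner problems. \emph{SIAM J. Comput.}, 2018. arXiv:1304.7530.

\bibitem{BLM} J.~Byrka, M.~Lewandowski, C.~Moldenhauer. Approximation algorithms for node-weighted prize-collecting Steiner tree problems on planar graphs. SWAT 2016.

\bibitem{CV} R.~Carr, S.~Vempala. Randomized metarounding. \emph{Random Structures \& Algorithms}, 2002.

\bibitem{CGTS} M.~Charikar, S.~Guha, \'E.~Tardos, D.~Shmoys. A constant-factor approximation algorithm for the $k$-median problem. STOC 1999.

\bibitem{CKMN} M.~Charikar, S.~Khuller, D.~Mount, G.~Narasimhan. Algorithms for facility location problems with outliers. SODA 2001.

\bibitem{CRV} K.~Chatterjee, R.~Rezvan, A.~Vakilian. A configuration-LP framework for connected $k$-median clustering. arXiv:2608.28081, 2026.

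\bibitem{Chen} K.~Chen. A constant factor approximation algorithm for $k$-median clustering with outliers. SODA 2008.

\bibitem{CGLSS} V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, O.~Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. STOC 2025.

\bibitem{Drexler} L.~Drexler, J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin, M.~Schmidt, J.~Wargalla. Connected $k$-center and $k$-diameter clustering. \emph{Algorithmica}, 2024. arXiv:2211.02176.

\bibitem{ELRRS} J.~Eube, K.~Luo, D.~Reineccius, H.~R\"oglin, M.~Schmidt. Connected $k$-median with disjoint and non-disjoint clusters. ESA 2025. arXiv:2507.02774.

\bibitem{ER} J.~Eube, H.~R\"oglin. New algorithms and hardness results for connected clustering. arXiv:2511.19085, 2025.

\bibitem{Ge} R.~Ge, M.~Ester, B.~Gao, Z.~Hu, B.~Bhattacharya, B.~Ben-Moshe. Joint cluster analysis of attribute data and relationship data: the connected $k$-center problem, algorithms and applications. \emph{ACM TKDD}, 2008.

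\bibitem{GPS} N.~Gupta, A.~Pancholi, Y.~Sabharwal. Clustering with internal connectedness. WALCOM 2011.

\bibitem{JV} K.~Jain, V.~Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. \emph{J. ACM}, 2001.

\bibitem{KSS} J.~K\"onemann, S.~Sadeghian, L.~Sanit\`a. An LMP $O(\log n)$-approximation algorithm for node weighted prize collecting Steiner tree. FOCS 2013.

\bibitem{KLS} R.~Krishnaswamy, S.~Li, S.~Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. STOC 2018.

\bibitem{MP} R.~Mettu, C.~G.~Plaxton. The online median problem. \emph{SIAM J. Comput.}, 2003.

\bibitem{MR} A.~Moss, Y.~Rabani. Approximation algorithms for constrained node weighted Steiner tree problems. \emph{SIAM J. Comput.}, 2007.

\bibitem{ORSS} R.~Ostrovsky, Y.~Rabani, L.~Schulman, C.~Swamy. The effectiveness of Lloyd-type methods for the $k$-means problem. FOCS 2006.

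\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

We use the following published guarantee. Given a root $c$, vertex costs $w\ge0$ and penalties $\pi\ge0$, one can find in polynomial time a connected $T\ni c$ such that
\[
w(T)+\beta\,\pi(V\setminus T)\le\beta\bigl(w(T')+\pi(V\setminus T')\bigr)\qquad\text{for every connected }T'\ni c .
\]
Here $\beta=O(\log n)$ in general graphs~\cite{KSS}, and $\beta=3$ in planar graphs~\cite{BLM}. The passage from such a guarantee to the quota problem goes back to~\cite{MR}. We include a proof.

\begin{proof}
Every solution contains the root, so assume $w(c)=0$. Assume that the quota is attainable, but not at cost $0$; both conditions are easy to test. Scale $\alpha$ and $Q$ to integers. By trying powers of two, obtain a number $b$ between the optimum and twice the optimum. Delete every vertex that has no path to $c$ of cost at most $b$.

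With penalties $\lambda\alpha$, the cited algorithm returns a set $T$ with
\begin{equation}\label{eq:lmp}
w(T)\le\beta\bigl(b+\lambda(\alpha(T)-Q)\bigr).
\end{equation}
For $\lambda=2b$, this forces $\alpha(T)\ge Q$. For $\lambda=0$, the set $\{c\}$ satisfies \eqref{eq:lmp} and misses the quota. Bisection gives $\lambda_1<\lambda_2$ with $(\lambda_2-\lambda_1)\alpha(V)\le b$, and corresponding sets with $\alpha(T_1)<Q\le\alpha(T_2)$. Choose $\theta\in(0,1]$ with $(1-\theta)\alpha(T_1)+\theta\alpha(T_2)=Q$. Then \eqref{eq:lmp} gives
\[
(1-\theta)\,w(T_1)+\theta\,w(T_2)\le2\beta b .
\]
If $\theta\ge\frac12$, return $T_2$. Otherwise $w(T_1)\le\tau$, where $\tau=4\beta b$.

Root a spanning tree of $T_2$ at $c$, and cover it by pieces as follows. While the remaining tree costs at least $\tau$, take a deepest vertex $v$ whose subtree costs at least $\tau$. Each child subtree of $v$ costs less than $\tau$. Group the child subtrees into bundles of cost less than $3\tau$, so that either there is a single, possibly empty, bundle or every bundle costs at least $\tau$. Each bundle together with $v$ is a piece. Then delete the subtree of $v$. Whatever remains at the end is one more piece.

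There are at most $w(T_2)/\tau+1\le1/\theta$ pieces, and each costs at most $3\tau$ apart from its top vertex. So some piece has prize at least $\theta\,\alpha(T_2\setminus T_1)\ge Q-\alpha(T_1)$ outside $T_1$. Return the union of $T_1$, this piece, and a cheapest path from $c$ to its top vertex. It meets the quota and costs at most $4\tau+b=O(\beta b)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:iterative}}\label{app:iterative}

\begin{proof}
We follow the iterative rounding method of~\cite{KLS}. Split members of $\cF$ into co-located copies, so that each vertex $v$ is assigned the full weight of a set $A_v$ of copies and nothing else. Arrange also that each crowded $u$ has a set $A'_u$ of weight exactly $1$ within distance $s_u$. Let $\bar D$ be $D$ with its positive values rounded up to powers of two. The \emph{radius} of a set belonging to $v$ is the largest $\bar D$-distance from $v$ to a member of the set.

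We maintain a family $\cA$ of pairwise disjoint sets, each of weight $1$. To \emph{offer} a set of weight $1$ means the following. If it meets a set of $\cA$ whose radius is no larger than its own, nothing happens. Otherwise it enters $\cA$, and all sets that it meets leave $\cA$. We begin by offering every $A'_u$.

Each vertex is either \emph{partial} or \emph{full}, and initially all are partial. For a full vertex $v$, let $R_v$ be the radius of $A_v$, and put $I_v=\{P\in A_v:\bar D(v,P)<R_v\}$. Consider the LP in variables $y\ge0$ that minimizes
\[
\sum_{v\text{ partial}}\ \sum_{P\in A_v}\bar D(v,P)^py_P
+\sum_{v\text{ full}}\Bigl(\sum_{P\in I_v}\bar D(v,P)^py_P+(1-y(I_v))R_v^p\Bigr)
\]
subject to
\begin{gather*}
y(A)=1\ \ (A\in\cA),\qquad y(A_v)\le1\ \ (v\text{ partial}),\qquad y(I_v)\le1\ \ (v\text{ full}),\\
\sum_Py_P\le k+\tfrac12,\qquad |\{v\text{ full}\}|+\sum_{v\text{ partial}}y(A_v)\ge m-\tfrac12 .
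\end{gather*}
Initially $\hat y$ is feasible, with objective value $\lesssim X$.

Repeatedly compute an optimal vertex $y$. If some partial $v$ has $y(A_v)=1$, make it full and offer $A_v$. Otherwise, if some full $v$ has $y(I_v)=1$, withdraw its set $A_v$ from $\cA$ if present, replace $A_v$ by $I_v$, and offer the new set. If neither case applies, stop. In both cases $y$ stays feasible and keeps its objective value. Each step makes a vertex full or shrinks a set, so there are polynomially many steps.

Let $C$ be the support of the final $y$. Apart from nonnegativity, only the equations of $\cA$ and the last two constraints can be tight. Hence $|C|\le|\cA|+2$. The sets of $\cA$ are disjoint and have weight $1$, so $|\cA|\le k$.

We claim that if a set of radius $r$ belonging to $v$ ever enters $\cA$, then $D(v,C)\le3r$. We use backward induction on the time of entry. If the set stays until the end, it meets $C$. If it is withdrawn, then a subset belonging to $v$ enters in its place. If it is displaced, then it meets an entering set of radius at most $r/2$, and so $D(v,C)\le r+r/2+3r/2$. This proves the claim.

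An offered set of radius $r$ that does not enter meets a set of $\cA$ of radius at most $r$. So its vertex is within $5r$ of $C$. It follows that $D(u,C)\le10s_u$ for every crowded $u$, and that $D(v,C)\le5R_v$ for every full $v$.

Put $x'_v=1$ for full vertices and $x'_v=y(A_v)$ for partial vertices. For each $v$ with $x'_v>0$, the number $x'_vD(v,C)^p$ is at most $5^p$ times the term of $v$ in the objective. So these numbers sum to $\lesssim X$. Since $0\le x'_v\le1$ and $\sum_vx'_v\ge m-\frac12$, their sum is at least $\Phi(C)/2$.
\end{proof}

\end{document}
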